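# SureFED Revisited: A Short Robustness Proof via Introspection, and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heydaribeni, Zhang, Javidi, Nita-Rotaru and Koushanfar state that, in decentralized linear regression under a Label-Flipping attack, the benign clients of SureFED learn the true parameter with mean square error $O(1/t)$. We show that this statement is false in its full generality, and we give a short proof of the part that is true. The introspection step alone yields the rate $O(1/t)$ on every coordinate that a client observes, for every attack and every communication graph. This proves the statement when all benign clients observe all coordinates. For every other observation pattern there are parameters for which it fails, and under its three assumptions no algorithm at all can guarantee convergence. Finally, we recover the rate on all coordinates, for general observation patterns, after changing the trust test and strengthening the hypotheses.

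## 1. Introduction

In peer-to-peer federated learning, each client improves its model by aggregating those of its neighbors, some of whom may be poisoned. Two common kinds of defense are (1) robust statistics of the received models [2], which need a benign majority, and (2) comparison with a reference model held by the receiver, as in FLTrust [3] and BALANCE [4]. SureFED [1] is of the second kind. Each client keeps a clean local Bayesian model and uses it to screen both its neighbors and its own aggregate. The second check is called introspection.

The main theorem of [1] asserts mean square error $O(1/t)$ under Label-Flipping, even when clients observe different coordinates. The argument in [1] is the only one we know. It analyzes products of random update matrices, identifies a biased consensus under fixed trust weights, and then argues that benign and compromised opinions fragment.

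This paper starts from introspection instead. That step keeps the aggregate within a fixed number of standard deviations of a clean ridge estimate, so the triangle inequality gives the rate on observed coordinates. The network matters only for the other coordinates, and there the theorem fails. **We therefore do not prove the theorem as stated: we refute it and prove corrected versions.** Our contributions are as follows.

- For the unmodified algorithm, we prove the rate on all observed coordinates in half a page, with no assumption on the attack, the graph or the moments of the features (Theorem 1).
- We give three counterexamples to the full statement. The last applies to every algorithm (Theorem 2).
- We prove the full conclusion for SureFED with a different trust test, under additional hypotheses (Theorem 3).

Several ideas come from earlier work. Bounding risk by keeping an estimator near a trusted one is the limited translation principle of Efron and Morris [5]. Indistinguishable executions are a standard source of impossibility results in resilient estimation; see Mitra and Sundaram [6], and the related observability conditions of Chen, Kar and Moura [7]. Treating observed and unobserved coordinates separately also appears in [6]. Our trust test compares purely local estimates, as in the ColME algorithm of Asadi et al. [8]. Precision-weighted Gaussian learning on time-varying graphs was analyzed, without adversaries, by Nedić, Olshevsky and Uribe [9]. The contraction of stochastic matrices that we use is classical [10]. Our proofs invoke no result from these works or from [1].

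## 2. Background

### 2.1 Gaussian Bayesian Learning

Describe a Gaussian belief by its mean $m$ and its precision $Z$, the inverse of its covariance. Given a sample $(x,y)$ with noise variance $\sigma^2$, Bayes' rule produces $(m^+,Z^+)$ with

$$
Z^+=Z+\sigma^{-2}xx^\top,\qquad Z^+m^+=Zm+\sigma^{-2}xy. \tag{1}
$$

This is the Kalman update of [1] in information form.

### 2.2 Precision-Weighted Averaging

Given beliefs $(m^j,Z^j)$ and weights $T^j\ge0$ summing to one, their aggregate $(m,Z)$ is defined by

$$
Z=\sum_jT^jZ^j,\qquad Zm=\sum_jT^jZ^jm^j. \tag{2}
$$

## 3. Problem Statement

### 3.1 System Model

There are $N$ clients on a deterministic sequence of directed graphs. The set $\mathcal N_t(i)$ consists of $i$ and its in-neighbors in round $t$. The unknown parameter is $\theta^*\in\mathbb R^K$, and $\mathcal K=\{1,\dots,K\}$. In round $t$, client $i$ draws

$$
x^i_t\sim\mathcal P^i,\qquad y^i_t=\langle\theta^*,x^i_t\rangle+\eta^i_t,\qquad \eta^i_t\sim N(0,\sigma_i^2),
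$$

where $\sigma_i>0$ and all features and noises are independent.

The features of client $i$ are nonnegative and vanish outside a set $\mathcal K^i\subseteq\mathcal K$ of *observed* coordinates. We take "observed" to mean that the support of $\mathcal P^i$ spans $\mathbb R^{\mathcal K^i}$. This is implicit in [1], whose proof uses consistency of the local estimate on $\mathcal K^i$. The setting is *horizontal* if $\mathcal K^i=\mathcal K$ for every benign $i$.

### 3.2 Threat Model

The clients split into a benign set $\mathcal N^b$ and a compromised set $\mathcal N^c$. Under the Label-Flipping attack analyzed in [1], compromised clients run the algorithm, but a constant $b$ is added to each of their labels. From now on, $y^i_t$ denotes the label after any such change.

## 4. The SureFED Algorithm

Fix $\kappa>0$. Client $i$ holds a local belief, with mean $\hat\theta^i_t$ and covariance $\hat\Sigma^i_t$, and a social belief, with mean $\bar\theta^i_t$ and precision $Z^i_t$. Both start from $N(0,\Sigma^i_0)$, where $\Sigma^i_0\succ0$. The client's estimate is $\bar\theta^i_t$. Round $t$ has four steps.

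1. **Update.** Apply (1) to both beliefs. Send the updated social belief, whose mean we call $\tilde\theta^i_t$, to the out-neighbors.
2. **Trust.** Accept $j\in\mathcal N_t(i)$ if $|(\hat\theta^i_t-\tilde\theta^j_t)_k|\le\kappa\sqrt{(\hat\Sigma^i_t)_{kk}}$ for all $k\in\mathcal K$.
3. **Aggregate.** Apply (2) with equal weights to the accepted beliefs, obtaining $(\check\theta^i_t,Z^i_t)$. If none is accepted, keep the updated social belief.
4. **Introspect.** For each $k$, set $(\bar\theta^i_t)_k=(\check\theta^i_t)_k$ if this value is within $\kappa\sqrt{(\hat\Sigma^i_t)_{kk}}$ of $(\hat\theta^i_t)_k$. Otherwise set $(\bar\theta^i_t)_k=(\hat\theta^i_t)_k$.

As in Algorithm 1 of [1], all four steps run in every round. Since the results are asymptotic, we omit the stopping rule.

Whatever happens in steps 2 and 3, step 4 guarantees

$$
|(\bar\theta^i_t-\hat\theta^i_t)_k|\le\kappa\sqrt{(\hat\Sigma^i_t)_{kk}}\qquad\text{for all }k,t. \tag{3}
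$$

If the prior is diagonal and $k\notin\mathcal K^i$, the local belief about coordinate $k$ never changes. Then (3) reads

$$
|(\bar\theta^i_t)_k|\le w^i_k:=\kappa\sqrt{(\Sigma^i_0)_{kk}}. \tag{4}
$$

## 5. Learning and Robustness Analysis

The main theorem of [1] has three hypotheses.

**Assumption 1 (Sufficiency).** Every coordinate is observed by some benign client.

**Assumption 2 (Relaxed Connectivity).** Time can be divided into finite windows such that, over each window, the product of the adjacency matrices of the benign subgraph defines a strongly connected graph.

**Assumption 3 (Joint Learning).** If a benign client $i$ and a compromised client $j$ ever communicate, then $\mathcal K^i\cap\mathcal K^j\neq\emptyset$.

**Claim ([1], Theorem 5.6).** *Under Label-Flipping and Assumptions 1–3, every benign client satisfies $\mathbb E\|\bar\theta^i_t-\theta^*\|^2=O(1/t)$.*

Our first theorem needs none of the three assumptions. All proofs are in the Appendix.

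**Theorem 1 (Robustness of SureFED, Observed Coordinates).** *For each benign client $i$ there is a constant $C$ such that*

$$
\mathbb E(\bar\theta^i_t-\theta^*)_k^2\le C/t\qquad\text{for all }k\in\mathcal K^i,\ t\ge1.
$$

*The constant does not depend on the graphs, the compromised set, the messages received, or the rule used in step 2. In particular, the Claim holds in the horizontal setting.*

In the horizontal setting this also covers the other two theorems in Section 5 of [1], on benign learning and on the General Random attack. In any setting, if $\mathcal P^i$ has a finite second moment, it gives excess prediction error $O(1/t)$ on the client's own distribution.

The restriction to observed coordinates cannot be removed.

**Theorem 2 (Failure on Unobserved Coordinates).**

*(a) (Narrow prior.) If $\Sigma^i_0$ is diagonal, $k\notin\mathcal K^i$ and $|\theta^*_k|>w^i_k$, then client $i$ has error at least $|\theta^*_k|-w^i_k$ in every round.*

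*(b) (Deadlock.) For all $\kappa,a,v,\sigma>0$, there is an instance satisfying Assumptions 1–3, with a complete graph, priors $vI$, noise variance $\sigma^2$ and $\theta^*=(a,a)$, that has the following property. With positive probability, every benign client has error at least $a$ in every round. This probability tends to one as $\sigma\to0$.*

*(c) (Impossibility.) For every $b\ne0$, there are two Label-Flipping instances satisfying Assumptions 1–3 that differ only in $\theta^*$ and $\mathcal N^c$ and have the following property. For every algorithm and every round, the two mean square errors of a client that is benign in both sum to at least $b^2$.*

By Theorem 1 and part (a), the horizontal pattern is the only observation pattern for which the Claim holds for all parameters and priors. Part (b) shows that neither a wide prior nor a large $\kappa$ saves the Claim. It also survives if steps 2 and 4 are restricted to $k\in\mathcal K^i$. Part (c) shows that no other reading of the algorithm saves it.

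These examples locate two gaps in the argument of [1]. It shows that benign neighbors are accepted only when their variances are comparable, which fails in (b). It also takes the label bias to shift every shared coordinate, which fails in (c).

We now repair both points. Let clients also send their local means, and replace step 2 by the following.

> **2′. Trust.** Accept $j\in\mathcal N_t(i)$ if $|(\hat\theta^i_t-\hat\theta^j_t)_k|\le t^{-1/4}$ for all $k\in\mathcal K^i\cap\mathcal K^j$.

For features with finite second moments, put $M^j=\mathbb E[x^j_t(x^j_t)^\top]$. Let $d^j$ be the unique vector supported on $\mathcal K^j$ with $M^jd^j=\mathbb Ex^j_t$. A label bias $b$ shifts the least-squares target of client $j$ by $bd^j$.

**Assumption 2′ (Bounded Windows).** For some $B$, the union of the benign subgraphs over any $B$ consecutive rounds is strongly connected.

**Assumption 3′ (Visible Bias).** If a compromised client $j$ is ever an in-neighbor of a benign client $i$, then $bd^j_k\ne0$ for some $k\in\mathcal K^i\cap\mathcal K^j$.

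Assumption 2 implies Assumption 2′ when its windows have bounded length. Assumption 3 implies Assumption 3′ when $b\neq0$ and each compromised client has uncorrelated, nonconstant features on $\mathcal K^j$. Indeed, on $\mathcal K^j$ we then have $M^j=\Lambda+\mu\mu^\top$, where $\Lambda$ is positive diagonal and the mean $\mu$ has positive entries. So $d^j=\Lambda^{-1}\mu/(1+\mu^\top\Lambda^{-1}\mu)$ has positive entries.

**Theorem 3 (Robustness with the Modified Test, All Coordinates).** *Run SureFED with step 2′ under Label-Flipping and Assumptions 1, 2′ and 3′. Suppose that the features have finite eighth moments, that the priors are diagonal, and that $|\theta^*_k|<w^i_k$ whenever $i$ is benign and $k\notin\mathcal K^i$. Then every benign client satisfies*

$$
\mathbb E\|\bar\theta^i_t-\theta^*\|^2=O(1/t).
$$

As in [1], the number of compromised clients is unrestricted. The moment condition and the diagonal form of the priors are conveniences. None of the other changes can simply be dropped. Theorem 2(a) accounts for the prior condition, apart from the case of equality. Part (b) accounts for the new test, and part (c) for Assumption 3′. A remark after the proof of Theorem 2 accounts for Assumption 2′.

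## 6. Conclusion

On observed coordinates, the robustness of SureFED follows from introspection and an elementary bound for ridge regression. On unobserved coordinates the published guarantee fails, because benign clients can reject each other forever and because sharing a coordinate need not expose an attacker. With the modified test and the hypotheses of Theorem 3, the clients that observe a coordinate pass their $O(1/t)$ rate to the rest of the benign network.

## Appendix: Proofs

### Proof of Theorem 1

Drop the index $i$ and restrict all vectors to $\mathcal K^i$. Let $P_t$ be the corresponding block of $\hat\Sigma_t$. The likelihood involves only these coordinates, so their marginal belief obeys (1). Hence $P_t^{-1}=P_0^{-1}+\sigma^{-2}\sum_{s\le t}x_sx_s^\top$ and, for every vector $\theta$,

$$
\hat\theta_t-\theta=P_t\Big(\sigma^{-2}\sum_{s\le t}x_s\big(y_s-\langle\theta,x_s\rangle\big)-P_0^{-1}\theta\Big). \tag{5}
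$$

Put $u=P_0^{-1}\theta^*$ and choose $\beta\ge1$ with $uu^\top\preceq\beta P_0^{-1}$. By (5), the second moment matrix of $\hat\theta_t-\theta^*$, conditional on the features, is

$$
P_t\Big(\sigma^{-2}\sum_{s\le t}x_sx_s^\top+uu^\top\Big)P_t\preceq\beta P_t.
$$

Together with (3), this gives

$$
\mathbb E(\bar\theta_t-\theta^*)_k^2\le2(\kappa^2+\beta)\,\mathbb E(P_t)_{kk}.
$$

It remains to bound $\mathbb EP_t$. Since the features span $\mathbb R^{\mathcal K^i}$, there are $R,\lambda>0$ such that $Y_s=x_sx_s^\top\mathbf 1\{\|x_s\|\le R\}$ satisfies $\mathbb EY_s\succeq2\lambda I$. By Chebyshev's inequality in the Frobenius norm,

$$
\mathbb P\Big(\Big\|\sum_{s\le t}(Y_s-\mathbb EY_s)\Big\|_F>\lambda t\Big)\le\frac{R^4}{\lambda^2t}.
$$

Outside this event, $\sum_{s\le t}x_sx_s^\top\succeq\lambda tI$, so $P_t\preceq\sigma^2(\lambda t)^{-1}I$. On the event, we still have $P_t\preceq P_0$. Therefore

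$$
\mathbb E(P_t)_{kk}\le\frac1t\Big(\frac{\sigma^2}{\lambda}+\frac{R^4(P_0)_{kk}}{\lambda^2}\Big).\qquad\blacksquare
$$

### Proof of Theorem 2

**(a)** This is immediate from (4).

**(b)** Take two benign clients with constant features $(1,0)$ and $(0,1)$, and no compromised client. Assumptions 1–3 hold. Put $\rho=\sigma^2/v$ and $S^i_t=\sigma^{-1}\sum_{s\le t}\eta^i_s$. By (1), the local belief of client $i$ about coordinate $i$ has mean $(at+\sigma S^i_t)/(t+\rho)$ and variance $\sigma^2/(t+\rho)$. Its local mean on the other coordinate is $0$. Consider the event

$$
F=\big\{(a/\sigma)t+S^i_t>\kappa\sqrt{t+\rho}\ \text{ for all }t\ge1,\ i=1,2\big\}.
$$

On $F$, client $i$ rejects every message whose mean has $i$-th coordinate $0$. By induction on $t$, each client then accepts only itself, and its social belief equals its local belief. So each client estimates its unobserved coordinate by $0$ forever.

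By the strong law of large numbers,

$$
\inf_{t\ge1}\big((a/\sigma)t+S^i_t-S^i_1-\kappa\sqrt{t+\rho}\big)
$$

is almost surely finite. It is independent of the standard Gaussian $S^i_1$, so their sum is positive with positive probability. The two clients have independent noises, and thus $\mathbb P(F)>0$.

Finally, $\max_i\sup_t(\kappa\sqrt{t+1}-S^i_t)/t$ is almost surely finite, and its law does not depend on $\sigma$. For $\sigma^2\le v$, the event $F$ occurs whenever this variable is less than $a/\sigma$. Hence $\mathbb P(F)\to1$ as $\sigma\to0$.

**(c)** Take three clients on the complete graph, with $K=3$. With $U,V$ independent and uniform on $[0,1]$, let their feature laws be those of

$$
(0,0,V),\qquad(1+U,\,U,\,V),\qquad(U,\,1+U,\,V).
$$

Thus $\mathcal K^1=\{3\}$ and $\mathcal K^2=\mathcal K^3=\mathcal K$. The two instances are

$$
\theta^*=0,\quad\mathcal N^c=\{2\},\qquad\text{and}\qquad\theta^*=\Delta:=(b,-b,0),\quad\mathcal N^c=\{3\}.
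$$

Both satisfy Assumptions 1–3. In both, the labels of the three clients are $\eta^1_t$, $b+\eta^2_t$ and $\eta^3_t$. All data in the network therefore have the same joint law in the two instances, and so does any estimate $z$ formed by client 1. Take expectations in

$$
\|z\|^2+\|z-\Delta\|^2\ge\|\Delta\|^2/2=b^2.\qquad\blacksquare
$$

**Remark (unbounded windows).** Run the clients of (b) with step 2′ and $\kappa\sqrt v>a$, but link them only in rounds $s_1<s_2<\cdots$. Client 1's estimate of coordinate 2 is frozen between these rounds. In round $s_n$ it is either a value with a continuous distribution or the overwritten value $0$, so its mean square error $m_n$ is positive. Since $m_n$ depends only on $s_1,\dots,s_n$, we may choose $s_{n+1}>1+n/m_n$. Assumption 2 then holds, but the error is not $O(1/t)$.

### Proof of Theorem 3

Write $e^i_s=\bar\theta^i_s-\theta^*$. Theorem 1, which allows any trust rule, and (4) give

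$$
\sup_s\mathbb E\|e^i_s\|^2<\infty\qquad(i\in\mathcal N^b). \tag{6}
$$

So it suffices to consider large $t$. Constants $c,C>0$ may change from line to line, but do not depend on $s$ or $t$. We show that the late rounds are essentially plain averaging among benign clients, which spreads the bound of Theorem 1.

**Step 1: the late trust decisions are correct.** Put $\theta^j=\theta^*$ for benign $j$ and $\theta^j=\theta^*+bd^j$ for compromised $j$. By the definition of $d^j$, the vectors $\xi^j_s=x^j_s(y^j_s-\langle\theta^j,x^j_s\rangle)$ have mean zero. They also have finite fourth moments. For a constant $\varepsilon>0$, let $\Omega$ be the event that, for all clients $j$ and all $s\le t$,

$$
\|x^j_s\|^2\le\sqrt t,\qquad
\Big\|\sum_{\ell\le s}\big(x^j_\ell(x^j_\ell)^\top-M^j\big)\Big\|\le t^{3/4},\qquad
\Big\|\sum_{\ell\le s}\xi^j_\ell\Big\|\le\varepsilon t^{3/4}.
$$

The first condition fails with probability $O(1/t)$, by Markov's inequality for $\|x\|^8$ and a union bound. For partial sums $S_s$ of i.i.d. centered real variables $X_s$, Doob's maximal inequality gives

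$$
\mathbb P\big(\max_{s\le t}|S_s|>h\big)\le\mathbb ES_t^4/h^4\le3t^2\,\mathbb EX_1^4/h^4.
$$

Applying this entrywise to the other two conditions, we get $\mathbb P(\Omega^c)=O(1/t)$.

On $\Omega$, for $t/4\le s\le t$, each local precision is at least $ctI$ on its observed coordinates. So (5) yields, with $C$ independent of $\varepsilon$,

$$
|(\hat\theta^j_s-\theta^j)_k|\le C(1+\varepsilon t^{3/4})/t\le\tfrac12t^{-1/4}\qquad(k\in\mathcal K^j),
$$

once $\varepsilon$ is fixed small enough and $t$ is large. In these rounds a benign client therefore accepts every benign neighbor. By Assumption 3′, it rejects every compromised neighbor.

On $\Omega$, the benign trust weights in these rounds thus form a *deterministic* stochastic matrix $W_s$, whose row $i$ is uniform on $\mathcal N_s(i)\cap\mathcal N^b$. Put $L=NB$ and $\delta=N^{-L}$. By Assumption 2′, the set of benign clients reached from a given one grows every $B$ rounds until it is all of $\mathcal N^b$. Nonzero weights, including the diagonal ones, are at least $1/N$. Hence

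$$
\text{every product of at least }L\text{ consecutive }W_s\text{ has all entries at least }\delta. \tag{7}
$$

**Step 2: aggregation is nearly plain averaging.** Work on $\Omega$, with $i,j$ ranging over $\mathcal N^b$. Put $H^j_s=\sigma_j^{-2}x^j_s(x^j_s)^\top$, so that $\|H^j_s\|\le C\sqrt t$. For $t/4\le s\le t$, equations (1) and (2) give

$$
Z^i_s=\sum_jW^{ij}_s\big(Z^j_{s-1}+H^j_s\big), \tag{8}
$$

$$
Z^i_s(\check\theta^i_s-\theta^*)=\sum_jW^{ij}_s\big(Z^j_{s-1}e^j_{s-1}+\sigma_j^{-2}x^j_s\eta^j_s\big). \tag{9}
$$

First, the precisions are large. Assumption 1 gives $\sum_j\sigma_j^{-2}M^j\succ0$. Unrolling (8), and using (7) and the definition of $\Omega$, we get

$$
Z^i_s\succeq\delta\sum_j\ \sum_{t/4<\ell\le s-L}H^j_\ell\succeq ctI\qquad(t/2\le s\le t).
$$

Second, they are close to each other. Let $D_s=\max_{i,j}\|Z^i_s-Z^j_s\|$. Each round increases the largest precision norm in the whole network by at most $C\sqrt t$, so $D_s\le Ct^{3/2}$ for all $s\le t$. By (7), any two rows of an $L$-step product have common mass at least $\delta$. So (8) gives

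$$
D_{s+L}\le(1-\delta)D_s+C\sqrt t\qquad(t/4\le s\le t-L).
$$

Iterating, $D_{s-1}\le C\sqrt t$ for $t/2\le s\le t$. By (8) again, $\|Z^j_{s-1}-Z^i_s\|\le C\sqrt t$ in the same range.

Now substitute $Z^j_{s-1}=Z^i_s+(Z^j_{s-1}-Z^i_s)$ in (9) and multiply by $(Z^i_s)^{-1}$. For $t/2\le s\le t$,

$$
\check\theta^i_s-\theta^*=\sum_jW^{ij}_se^j_{s-1}+r^i_s,\qquad
\|r^i_s\|\le\frac C{\sqrt t}\sum_j\big(\|e^j_{s-1}\|+|\eta^j_s|\big). \tag{10}
$$

By (6), $\|\mathbf 1_\Omega r^i_s\|_{L^2}\le C/\sqrt t$.

**Step 3: the observers pass on their rate.** Fix a coordinate $k$, and let $\mathcal O$ be the set of benign clients that observe it. By Assumption 1, $\mathcal O\ne\emptyset$. By Theorem 1, we may assume $\mathcal O\neq\mathcal N^b$. Put $w=\min_{i\in\mathcal N^b\setminus\mathcal O}w^i_k>|\theta^*_k|$, and measure errors by

$$
\phi(z)=\max\Big\{\frac z{w-\theta^*_k},\ \frac{-z}{w+\theta^*_k}\Big\}.
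$$

This function is subadditive and positively homogeneous, and $c|z|\le\phi(z)\le C|z|$. Moreover, $\phi(z-\theta^*_k)\le1$ exactly when $|z|\le w$. At a client outside $\mathcal O$, introspection can only replace a value with $|z|>w$ by $0$. It therefore never increases the $\phi$-error.

Let $\alpha^i_s=\|\mathbf 1_\Omega\,\phi((e^i_s)_k)\|_{L^2}$, and let $Q_s$ be $W_s$ with the rows indexed by $\mathcal O$ set to zero. Use Theorem 1 for $i\in\mathcal O$, and (10) with Minkowski's inequality for $i\notin\mathcal O$. This gives, entrywise,

$$
\alpha_s\le Q_s\alpha_{s-1}+Ct^{-1/2}\mathbf 1\qquad(t/2\le s\le t).
$$

By (7) and $\mathcal O\ne\emptyset$,

$$
Q_{s+L}\cdots Q_s\mathbf 1\le W_{s+L}\cdots W_{s+1}\mathbf 1_{\mathcal N^b\setminus\mathcal O}\le(1-\delta)\mathbf 1.
$$

Hence $\|\alpha_{s+L}\|_\infty\le(1-\delta)\|\alpha_{s-1}\|_\infty+Ct^{-1/2}$ for $t/2\le s\le t-L$. Iterating backward from $t$ and using (6),

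$$
\|\alpha_t\|_\infty\le C(1-\delta)^{\lfloor t/(2L+2)\rfloor}+C\delta^{-1}t^{-1/2}=O(t^{-1/2}).
$$

Off $\Omega$, the error of a client $i\notin\mathcal O$ is still bounded by (4). Therefore

$$
\mathbb E(e^i_t)_k^2\le C(\alpha^i_t)^2+\big(w^i_k+|\theta^*_k|\big)^2\,\mathbb P(\Omega^c)=O(1/t).
$$

Theorem 1 gives the same bound for $i\in\mathcal O$. Summing over $k$ completes the proof. $\blacksquare$
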